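\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ran}{ran}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{\bfseries\Large Global stability of single- and multi-layered Gaussian\\ complex systems up to the May--Wigner threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

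\begin{document}
\maketitle

\begin{abstract}
\noindent
We study high-dimensional dynamical systems built from finitely many independent Gaussian layers of comparable widths, each with independent and identically distributed components. Suppose that the mean-square Lipschitz constants of the layers have product less than one. Assuming bounded variances and equicontinuous gradients, we prove that, outside an event of exponentially small probability, a single fixed point attracts every initial condition. This holds in discrete and in continuous time, and on bounded sets the convergence is exponential with constants independent of the dimension. The result applies to the homogeneous and isotropic model of Ipsen and Forrester everywhere below its transition, and to the Gaussian $\tanh$ network at every gain below one. For the former model we also prove that the mean number of fixed points tends to one below the transition at every depth, and that above it all fixed points of the map have extensively many unstable directions.
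\end{abstract}

\section{Introduction}

May's linear model~\cite{May1972} predicts that an equilibrium of a large randomly coupled system withstands small perturbations as long as the coupling stays below a sharp threshold. It cannot say what happens after a large perturbation. A non-linear system may then settle on another equilibrium, on a cycle, or on a chaotic set, and never come back.

We consider this question for the map and the flow
\begin{equation}\label{dyn}
x(t+1)=f(x(t))\qquad\text{and}\qquad \dot x(t)=-x(t)+f(x(t)),
\end{equation}
where $f:\R^N\to\R^N$ is drawn at random once and then kept fixed. Fyodorov and Khoruzhenko~\cite{FK2016} computed the mean number of equilibria of such a flow. Ipsen and Forrester~\cite{IF2018} did the same for maps composed of several homogeneous and isotropic Gaussian layers. Both found a transition from one fixed point to exponentially many, although for more than one layer the limiting value one was supported only numerically. The phase with one fixed point is called topologically trivial. But a count of fixed points does not show that the \emph{dynamics} is trivial, and periodic orbits are singled out as an open problem in~\cite{IF2018}. A mismatch between equilibria and dynamics in a related model is described in~\cite{FPRU2025}.

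The usual tools do not close this gap. Mean-field theory~\cite{SCS1988}, and contraction estimates for a prescribed pair of states~\cite{ZMW2012}, concern initial conditions chosen independently of $f$. They cannot see an attractor whose basin is exponentially small. Wainrib and Touboul~\cite{WT2013} argue for global stability of random neural networks from the spectrum of the Jacobian at a prescribed point. However, even a stable Jacobian at every point does not imply global stability~\cite{CEGHM1997}. Gaussian comparison inequalities do give bounds that are uniform in the state, and they have recently been used to study global contraction of random autoencoders~\cite{BSSSS2026}. Yet $f$ itself stops being a contraction well before the transition. For a single isotropic layer, the norm of the Jacobian is asymptotically twice its spectral radius.

In this paper we prove global stability throughout the trivial phase of the model of~\cite{IF2018}. This is a special case of a theorem that needs neither homogeneity nor isotropy. For layers with i.i.d.\ Gaussian components, and under mild regularity assumptions, contraction of each prescribed pair of points \emph{in mean square} implies that a high iterate of one typical realisation contracts \emph{all} pairs of points in a ball at once.

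Section~\ref{model} describes the model and states the results. Section~\ref{large} treats the homogeneous and isotropic case, where Random Matrix Theory shows that the threshold is sharp. Section~\ref{outlook} lists some open questions. The main theorem is proved in Appendix~\ref{proof}, which does not depend on Section~\ref{large}.

\section{The model and main results}\label{model}

As in~\cite{IF2018}, a system of depth $D$ is a composition
\begin{equation}
f=f^{(1)}\circ\cdots\circ f^{(D)},\qquad f^{(d)}:\R^{N_d}\to\R^{N_{d-1}},\qquad N_0=N_D=N.
\end{equation}
The layers are independent centred Gaussian fields with locally Lipschitz sample paths. The components $f^{(d)}_i$ of a layer are independent and identically distributed, and their covariance is otherwise arbitrary. The widths satisfy $N/b\le N_d\le bN$ for a constant $b\geq1$. We write $\abs\cdot$ for the Euclidean norm and $\norm\cdot$ for the operator norm. We consider three conditions, each imposed on all layers.
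\begin{itemize}
\item[(A)] We have $\E\abs{f^{(d)}(0)}^2\le b^2$, and $\E\abs{f^{(d)}(x)-f^{(d)}(y)}^2\le\sigma_d^2\abs{x-y}^2$ for all $x,y$.
\item[(B)] The sample paths are $C^1$, and there is a function $\omega$ with $\omega(r)\to0$ as $r\to0$ such that
\[
\E\sup_{\abs{y-x}\le r}\abs[\big]{\nabla f^{(d)}_1(y)-\nabla f^{(d)}_1(x)}\le\omega(r)\qquad\text{for all }x.
\]
\item[(C)] We have $\E\abs{f^{(d)}(x)}^2\le b^2$ for all $x$.
\end{itemize}
The quantities $D$, $b$, $\sigma_d>0$ and $\omega$ do not depend on $N$. We call
\begin{equation}
s:=\sigma_1\cdots\sigma_D
\end{equation}
the \emph{gain}. The letters $c,C$ denote positive constants that may depend on any fixed parameter, but not on $N$. An event holds \emph{with overwhelming probability} if its probability is at least $1-e^{-cN}$ for all large $N$.

\begin{theorem}\label{main}
Assume \textup{(A)}, let $s<\theta<1$, and fix $R\ge1$. Consider either dynamics in~\eqref{dyn}, and put $\varrho(t)=\theta^t$ for the map and $\varrho(t)=e^{-(1-\theta)t}$ for the flow.
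\begin{itemize}
\item[\textup{(i)}] For every $\epsilon>0$ there is $C$ such that, with overwhelming probability, all pairs of trajectories starting in the ball of radius $R$ satisfy
\begin{equation}\label{coarse}
\abs{x(t)-y(t)}\le C\varrho(t)+\epsilon\qquad\text{for all }t\ge0.
\end{equation}
\item[\textup{(ii)}] If \textup{(B)} also holds, there is $C$ such that, with overwhelming probability, all these pairs satisfy
\begin{equation}\label{fine}
\abs{x(t)-y(t)}\le C\varrho(t)\,\abs{x(0)-y(0)}\qquad\text{for all }t\ge0,
\end{equation}
and $f$ has a fixed point $x_*$ with $\abs{x(t)-x_*}\le C\varrho(t)$ for all these trajectories.
\item[\textup{(iii)}] If \textup{(B)} and \textup{(C)} also hold, then with overwhelming probability every trajectory in $\R^N$ converges to $x_*$. In particular there is no other fixed point, and no other periodic orbit of any period.
\end{itemize}
\end{theorem}

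The initial conditions may depend on $f$, and time tends to infinity at fixed $N$. We have two families of examples in mind. Their hypotheses are checked at the end of the appendix.

The first is the homogeneous and isotropic model of~\cite{IF2018} in its high-dimensional scaling,
\begin{equation}\label{kernel}
\E\big[f_i^{(d)}(x)f_j^{(d)}(y)\big]=\frac{\delta_{ij}}{N_{d-1}}\,\kappa_d\Big(\frac{\abs{x-y}^2}2\Big),\qquad \sigma_d^2=-\kappa_d'(0)>0 .
\end{equation}
Here each $\kappa_d\in C^2[0,\infty)$ is a fixed function that defines a covariance in every dimension. Conditions (A), (B) and (C) all hold. The number $s^{1/D}$ is the parameter called $\hat\sigma$ in~\cite{IF2018}, where the transition is found at $\hat\sigma=1$.

The second consists of the neural network layers
\begin{equation}\label{network}
f^{(d)}(x)=N_{d-1}^{-1/2}\big(W_d\,\phi(N_d^{1/2}x)+\beta_d\big).
\end{equation}
The Lipschitz function $\phi$ acts on each coordinate. The entries of $W_d$ are independent centred Gaussians of variance $g_d^2/N_d$, and $\beta_d$ is an independent vector of i.i.d.\ centred Gaussians of fixed variance, possibly zero. Condition (A) holds with $\sigma_d=g_d\operatorname{Lip}(\phi)$. Condition (B) holds if $\phi'$ is uniformly continuous, and (C) holds if $\phi$ is bounded. In particular the network $\dot x=-x+W\tanh x$ of~\cite{SCS1988} is globally stable with overwhelming probability for every $g<1$. For $g>1$ its origin is linearly unstable with probability tending to one, by the circular law.

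For the model~\eqref{kernel} we can describe both sides of the transition. Let $\cN$ be the number of fixed points of $f$.

\begin{theorem}\label{sharp}
Consider the model~\eqref{kernel} with $N_d=N+\nu_d$, where the $\nu_d\ge0$ are fixed.
\begin{itemize}
\item[\textup{(i)}] If $s<1$, all conclusions of Theorem~\ref{main} hold, and $\E[\cN]=1+O(e^{-cN})$.
\item[\textup{(ii)}] If $s>1$, there is $a>0$ such that, with overwhelming probability, the Jacobian of $f$ at every fixed point has at least $aN$ eigenvalues of modulus greater than one.
\end{itemize}
\end{theorem}

Thus the map loses global stability and local stability at the same threshold. The asymptotics of $\E[\cN]$ in (i) confirms the prediction of~\cite{IF2018} at every depth. For single-layer flows, instability indices are studied in much more detail in~\cite{BFK2021}.

It may help to see the mechanism behind Theorem~\ref{main} in the simplest case, a single-layer map. The set of states that can be reached at time $t$ depends on $f$, so Gaussian comparison cannot be applied to it directly. We therefore enlarge it. For a subspace $U$, let $K_t(U)$ be the set of end points of sequences $x(0),\dots,x(t)$ in the unit ball with $x(k+1)-f(x(k))\in U$. This set is independent of the components of $f$ along $U$.

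We measure it by its Gaussian width $\Omega(K)=\E\sup_{x\in K}h\cdot x$, where $h$ is a standard Gaussian vector. The test vector $h$ probes only one further component of $f$, and adding $h$ to $U$ makes that component independent too. The Sudakov--Fernique inequality then gives
\begin{equation}
\E\,\Omega(K_{t+1}(U))\le\sqrt{\dim U}+s\,\E\,\Omega(K_t(U+\R h)).
\end{equation}
So the width contracts at the rate $s$, although individual distances may be stretched by $2s$ or more. To pass from width to distances, we take for $U$ each of $M$ coordinate blocks in turn, and estimate the output of $f$ one block at a time. The error caused by freeing a block is proportional to the part of the trajectory that lies in it. These errors add up to $O(M^{-1/2})$.

Removing a few coordinates to gain independence is in the spirit of the cavity method~\cite{MPV1987}. The last step of the proof conditions on a reference orbit, as in Bolthausen~\cite{Bolthausen2014}. Celentano~\cite{Celentano2024} combined such conditioning with Gaussian comparison to prove local convexity of a free energy.

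\section{Asymptotic behaviour of the fixed points}\label{large}

This section proves Theorem~\ref{sharp}. Let $J_1,\dots,J_D$ be independent, where $J_d$ is an $N_{d-1}\times N_d$ matrix of i.i.d.\ centred Gaussians of variance $\sigma_d^2/N_{d-1}$. Put $X=J_1\cdots J_D$, and denote its eigenvalues by $z_1,\dots,z_N$. We use two known facts.

\begin{proposition}\label{known}
\textup{(i)} For every non-negative Borel function $\psi$ on $N\times N$ matrices,
\begin{equation}\label{KR}
\E\sum_{x=f(x)}\psi(Df(x))=\E\big[\abs{\det(I-X)}\,\psi(X)\big].
\end{equation}
\textup{(ii)} The mean empirical distribution of the $z_i$ converges weakly to the law with density $\abs z^{2/D-2}/(\pi Ds^{2/D})$ on the disc $\abs z\le s$.
\end{proposition}

For $\psi=1$, part (i) is \cite[Theorem~2.1]{IF2018}. Its proof uses that the value and the derivative of each layer at a point are independent, with laws that do not depend on the point. The weighted Kac--Rice formula~\cite[Chapter~6]{AW2009} therefore gives~\eqref{KR} in the same way. For part (ii) see~\cite{GT2010,OS2011} and \cite[Proposition~3.2]{IF2018}.

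The next lemma rests on the orthogonality of minors, which is also exploited in~\cite{BCG2022}.

\begin{lemma}\label{second}
We have $\E\det(I-X)=1$ and $\E\det(I-X)^2\le\sum_{k=0}^Ns^{2k}$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula,
\[
\det(I-X)=\sum_{k=0}^N(-1)^k\sum_{I_0,\dots,I_{D-1}}\ \prod_{d=1}^D\det J_d[I_{d-1},I_d],
\]
where the index sets have size $k$ and $I_D=I_0$. Distinct minors of $J_d$ are orthogonal in $L^2$, and a minor of size $k$ has second moment $k!\,(\sigma_d^2/N_{d-1})^k$. It remains to use $\binom{N_{d-1}}kk!\le N_{d-1}^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(i)]
Only the statement about $\E[\cN]$ needs an argument. The linear layers $x\mapsto J_dx$ satisfy (A) and (B). By~\eqref{fine}, the spectral radius of $X$ is less than one with overwhelming probability, and then $\det(I-X)>0$. Hence~\eqref{KR}, Lemma~\ref{second} and the Cauchy--Schwarz inequality give
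\[
0\le\E[\cN]-1=2\,\E\big[\abs{\det(I-X)};\ \det(I-X)<0\big]\le Ce^{-cN}.\qedhere
\]
\end{proof}

Above the transition we use the quantity
\begin{equation}\label{mahler}
m(X):=\sum_{i=1}^N\log_+\abs{z_i}=\frac1{2\pi}\int_0^{2\pi}\log\abs{\det(I-e^{i\alpha}X)}\,d\alpha .
\end{equation}

\begin{lemma}\label{mahler-lemma}
If $s>1$, there are $c_0,c_1>0$ such that $\Prob(m(X)\le c_0N)\le e^{-c_1N}$ for large $N$.
\end{lemma}

\begin{proof}
Proposition~\ref{known}(ii) gives $\E\, m(X)\ge2c_0N$ for some $c_0>0$. Let $Y$ be a complex-valued affine function of a real Gaussian vector, with $\E\abs Y^2=1$. Its real or imaginary part is a Gaussian variable with second moment at least $1/2$, so $\Prob(\abs Y\le t)\le Ct$. Consequently
\begin{equation}\label{subexp}
\E\exp\Big(\tfrac12\abs[\big]{\log\abs Y-\E\log\abs Y}\Big)\le C
\end{equation}
with an absolute constant. By scaling this holds for every such $Y$ that is not identically zero.

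The determinant in~\eqref{mahler} is affine in each row of each $J_d$. Reveal these $O(N)$ rows one at a time. By~\eqref{subexp} and Jensen's inequality, the resulting martingale differences $\Delta$ of $m(X)$ satisfy $\E[e^{\abs\Delta/2}\mid\text{past}]\le C$. Thus $\E[e^{t\Delta}\mid\text{past}]\le e^{Ct^2}$ for $\abs t\le1/4$, and Chernoff's bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(ii)]
Put $\epsilon=c_1/4$. For $\abs z\le1$ and $0<t<1$ we have $\abs{1-z}\le\frac2{1+t}\abs{1-tz}$. Taking $t$ close to one and truncating the series of $\log(1-tz)$, we obtain a real polynomial $p$ with
\begin{equation}\label{poly}
p(0)=0,\qquad \log\abs{1-z}\le\operatorname{Re}p(z)+\epsilon\quad\text{for }\abs z\le1.
\end{equation}
By Lemma~\ref{second}, $\E\det(I-X)^2\le e^{C_1N}$ for some $C_1>0$. Choose $L\ge s$ so that the event $\max_d\norm{J_d}\le L$ fails with probability at most $e^{-3C_1N}$.

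On that event $\tr p(X)$ is $O(N)$, and it is an $O(1)$-Lipschitz function of the standardised entries. Extend it to all matrices with the same bounds. The extension has mean $o(N)$, because the limit in Proposition~\ref{known}(ii) is rotation invariant and $p(0)=0$. By Gaussian concentration, the event
\[
\mathcal G=\big\{\max\nolimits_d\norm{J_d}\le L,\ \abs{\tr p(X)}\le\epsilon N\big\}
\]
fails with probability at most $e^{-3C_1N}+e^{-cN^2}$.

Let $\mathcal B$ be the event that fewer than $aN$ of the $z_i$ lie outside the closed unit disc. If $a$ is small, then on $\mathcal G\cap\mathcal B$ we have $m(X)\le aND\log L\le c_0N$, and~\eqref{poly} gives $\log\abs{\det(I-X)}\le3\epsilon N$. Therefore
\[
\E\big[\abs{\det(I-X)};\ \mathcal B\big]\le e^{3\epsilon N-c_1N}+e^{C_1N/2}\,\Prob(\mathcal G^c)^{1/2}\le e^{-cN}.
\]
By~\eqref{KR}, the left-hand side is the mean number of fixed points that violate the claim.
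\end{proof}

\section{Summary and outlook}\label{outlook}

We have shown that, under conditions (A)--(C), a layered Gaussian system with gain below one is globally stable with overwhelming probability. For the homogeneous and isotropic model, the topologically trivial phase is therefore also dynamically trivial. In that model the threshold and the rate $\theta$ depend on the correlation functions only through the numbers $\kappa_d'(0)$. Above the threshold, no fixed point of the map is stable.

Three questions seem natural. The first concerns the critical window. Our constants deteriorate as $s\to1$, and we do not know how close to the transition global stability persists at a given $N$. The second concerns reciprocal interactions, such as the gradient part of the model in~\cite{FK2016}. There the components of $f$ are dependent, so freeing a subspace no longer produces independence. The third is whether Theorem~\ref{main} holds for the networks~\eqref{network} with non-Gaussian weights. Our proof uses both rotation invariance and the sharp constant in the Sudakov--Fernique inequality.

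\appendix

\section{Proof of the main theorem}\label{proof}

We first collect some Gaussian estimates. We then prove the central statement, Proposition~\ref{key}, and apply it twice: to trajectories and to tangent vectors.

\paragraph{Normalisation:}
Rescaling the hidden spaces by constants does not change $f$, and it changes $b$ and $\omega$ only by constants. So we may assume that every $\sigma_d$ equals $\sigma:=s^{1/D}<1$. We list the layers in the order in which they act, and extend the list with period $D$:
\[
F_j:\R^{n_j}\to\R^{n_{j+1}},\qquad f=F_{D-1}\circ\cdots\circ F_0 .
\]
For a trajectory $x(t)$ we write $x_0(t)=x(t)$ and $x_{j+1}(t)=F_j(x_j(t))$, so that $x_D(t)=f(x(t))$.

We may also assume that
\begin{equation}\label{features}
F_j(x)=G_j\Phi_j(x).
\end{equation}
Here $\Phi_j$ is a deterministic $\sigma$-Lipschitz map into a finite-dimensional Euclidean space $H$, with $\abs{\Phi_j(0)}\le b$. The matrices $G_0,\dots,G_{D-1}$ are independent, and $G_j$ has i.i.d.\ centred Gaussian entries of variance $1/n_{j+1}$.

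Indeed, the partial sums of the orthogonal series expansions of the layers have this form, and they converge locally uniformly almost surely. They are conditional expectations of the layers, so they inherit (A), (B) and (C) with the same constants. None of our estimates depends on $\dim H$. Bounds on trajectories therefore pass to the limit, where for the flow we use that $f$ is locally Lipschitz. All suprema below are taken over analytic sets and are measurable for the completed probability measure.

\paragraph{Gaussian tools:}
We use two standard inequalities.
\begin{itemize}
\item \emph{Sudakov--Fernique} \cite[Theorem~2.2.3]{AT2007}. If two Gaussian processes have the same means and $\E(Y_i-Y_k)^2\le\E(Z_i-Z_k)^2$ for all $i,k$, then $\E\sup Y\le\E\sup Z$.
\item \emph{Concentration} \cite[Theorem~5.5]{BLM2013}. An $\ell$-Lipschitz function $S$ of a standard Gaussian vector satisfies $\E e^{t(S-\E S)}\le e^{\ell^2t^2/2}$ for all real $t$. In particular its variance is at most $\ell^2$.
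\end{itemize}
We work with sets $\mathcal L$ of pairs $(x,a)$, where $x$ lies in a bounded subset of a Euclidean space and $a\ge0$ is called a \emph{price}. The width of such a set is
\begin{equation}
\Omega(\mathcal L):=\E_h\sup_{(x,a)\in\mathcal L}(h\cdot x-a),
\end{equation}
where $h$ is a standard Gaussian vector independent of everything else, and $\Omega(\emptyset)=-\infty$. A set of points is given zero prices. If $\Psi$ is $\sigma$-Lipschitz, the Sudakov--Fernique inequality gives
\begin{equation}\label{SF}
\Omega\big(\{(\Psi(x),\sigma a):(x,a)\in\mathcal L\}\big)\le\sigma\,\Omega(\mathcal L).
\end{equation}
We also need the Chevet--Gordon inequality~\cite{Gordon1985} in a form that allows prices.

\begin{lemma}\label{chevet}
Let $\Gamma:H\to\R^m$ have i.i.d.\ standard Gaussian entries. If $\abs w\le\ell$ for all $(w,a)\in\mathcal L$, then
\[
\E\sup_{(w,a)\in\mathcal L}\big(\abs{\Gamma w}-\sqrt m\,\abs w-a\big)\le\Omega(\mathcal L)+\ell .
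\]
\end{lemma}

\begin{proof}
For unit vectors $u\in\R^m$, compare $u\cdot\Gamma w$ with $\abs w\,h'\cdot u+h\cdot w$, where $h,h'$ are independent standard Gaussian vectors. The mean squared increment of the second process exceeds that of the first by
\[
(\abs w-\abs{w'})^2+2(1-u\cdot u')(\abs w\abs{w'}-w\cdot w')\ge0 .
\]
Give both processes the mean $-\sqrt m\abs w-a$, apply the Sudakov--Fernique inequality, and use $\E(\abs{h'}-\sqrt m)_+\le1$.
\end{proof}

\begin{lemma}\label{crude}
There is $L\ge1$ such that, for every fixed $R'$, with overwhelming probability
\begin{equation}\label{growth}
\abs{F_j(x)}\le L\max(1,\abs x)\qquad\text{for }\abs x\le R'.
\end{equation}
Under \textup{(B)} there is $L_1=L_1(R')\ge1$ such that, with overwhelming probability, $\norm{DF_j(x)}\le L_1$ for $\abs x\le R'$. Under \textup{(C)}, with overwhelming probability, $\abs{F_j(x)}\le C\sqrt{\log(2+\abs x)}$ for all $x$.
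\end{lemma}

\begin{proof}
Let $W\subset H$ lie in the ball of radius $\ell$. Lemma~\ref{chevet} and concentration show that
\begin{equation}\label{supbound}
\sup_{w\in W}\abs{G_jw}\le(2+u)\ell+\Omega(W)/\sqrt{n_{j+1}}
\end{equation}
outside an event of probability $e^{-n_{j+1}u^2/2}$. For~\eqref{growth}, let $W$ be the image under $\Phi_j$ of the ball of radius $2^k$, for finitely many $k\geq0$. Then $\ell\le b+2^k$ and $\Omega(W)\le2^k\sqrt{n_j}$.

Under (B), fix $r$ with $\omega(r)\le1$ and cover the ball of radius $R'$ by $e^{CN}$ balls of radius $r$. On each of them, the vectors $D\Phi_j(y)v$ with $\abs v\le1$ have norm at most one and form a set of width at most $\sqrt{n_j}+\sqrt{n_{j+1}}$. Take $u$ to be a large constant and use a union bound.

Under (C), cover the ball of radius $2^k$ by $e^{CkN}$ unit balls. Apply~\eqref{supbound} to their images with $\ell=b$ and $u$ a large multiple of $\sqrt k$, and sum over $k\ge1$.
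\end{proof}

\paragraph{The central estimate:}
We show that, after a bounded number of steps, the matrices $G_j$ hardly stretch any vector that the dynamics can produce. The convex hull in the statement accommodates continuous time. The sets $\cE_j$ and the subspaces $U_j$ are needed only for tangent vectors. We write $B_j$ for the closed unit ball of $\R^{n_j}$ and $P_U$ for the orthogonal projection onto $U$.

\begin{proposition}\label{key}
Let $0<\sigma<1$ and $\epsilon>0$. There are an integer $j_0$ and a number $\eta>0$, depending only on $\sigma$, $\epsilon$ and $b$, with the following property. Fix an integer $q$, and let the following deterministic data be $D$-periodic in $j$:
\begin{itemize}
\item $\sigma$-Lipschitz maps $\Psi_j:\R^{n_j}\to H$ with $\abs{\Psi_j(0)}\le1$;
\item non-empty compact subsets $\cE_j$ of the ball of radius $2$ in $H$, with $\Omega(\cE_j)\le\eta\sqrt N$;
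\item subspaces $U_j\subset\R^{n_j}$ of dimension at most $q$.
\end{itemize}
Define random sets by $K_0=B_0$ and
\begin{equation}\label{Kdef}
W_j=\Psi_j(K_j)+\cE_j,\qquad K_{j+1}=B_{j+1}\cap\big(\conv(G_jW_j)+U_{j+1}+\eta B_{j+1}\big).
\end{equation}
Then with overwhelming probability, uniformly in the data,
\begin{equation}\label{keybound}
\abs{G_j(w-w')}\le\abs{w-w'}+\epsilon\qquad\text{and}\qquad\abs{P_{U_{j+1}}G_jw}\le\epsilon
\end{equation}
for all $j\ge j_0$ and all $w,w'\in W_j\cup\{0\}$.
\end{proposition}

\begin{proof}
Since $K_D\subset K_0$, we have $K_{j+D}\subset K_j$ for all $j$. So it suffices to treat the $D$ values $j_0\le j<j_0+D$. Note that all vectors in $\Psi_j(B_j)+\cE_j$ have norm at most $4$.

Let $M$ be a constant, to be chosen at the end. Split the coordinates of each of the $D$ spaces into $M$ blocks of nearly equal size. For large $N$, every block has dimension at most $\lambda^2$, where
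\[
\lambda:=\sqrt{2bN/M}.
\]
In Steps 1--3 we fix one block index, and $P_j$ denotes the projection onto that block of $\R^{n_j}$.

\emph{Step 1: enlarged sets.} Let $V=(V_j)$ be a $D$-periodic family of subspaces with $V_j\supset U_j+\ran P_j$. Its \emph{excess} is $\max_j(\dim V_j-\operatorname{rank}P_j)$. Put $\mathcal L_0(V)=B_0\times\{0\}$. Let $\mathcal L_{j+1}(V)$ consist of the pairs $(x,a)$ with $x\in B_{j+1}$ such that
\begin{equation}\label{Ldef}
x-\sum_ip_i\,G_j\big(\Psi_j(y_i)+e_i\big)\in V_{j+1}+\eta B_{j+1},\qquad a=\lambda\abs{P_{j+1}x}+\sigma\sum_ip_ia_i
\end{equation}
for some finitely many $(y_i,a_i)\in\mathcal L_j(V)$, $e_i\in\cE_j$ and convex weights $p_i$. These sets increase with $V$. They depend on the matrices only through the products $(I-P_{V_{i+1}})G_i$. Hence, for deterministic $V$, \emph{they are independent of all the matrices $P_{V_{i+1}}G_i$}.

\emph{Step 2: the width contracts.} Put
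\[
\delta_j:=\sqrt{bN}\Big(\sigma^j+\frac{2\eta}{1-\sigma}\Big),\qquad\text{so that}\qquad\delta_{j+1}=\sigma\delta_j+2\eta\sqrt{bN}.
\]
We claim that for every deterministic $V$,
\begin{equation}\label{width}
\E\exp\big(t\,\Omega(\mathcal L_j(V))\big)\le\exp\big(t\delta_j+C(t+t^2)\big)\qquad\text{for all }t>0,
\end{equation}
where $C$ depends only on $j$ and on an upper bound for the excess. For $j=0$ this holds because $\Omega(B_0)\le\sqrt{bN}$.

Assume~\eqref{width} for $j$ and all $V$. Let $h$ be a standard Gaussian vector in $\R^{n_{j+1}}$. Let $h'$ be its projection onto $V_{j+1}^\perp$, shortened if necessary to have norm $\sqrt{n_{j+1}}$. Obtain $V'$ from $V$ by adding the direction $h'$ to $V_{j+1}$ and to its periodic copies. This raises the excess by at most one.

Take $(x,a)\in\mathcal L_{j+1}(V)$. Since $\abs x\le1$,
\[
h\cdot x\le\lambda\abs{P_{j+1}x}+h'\cdot x+\zeta(h),
\]
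where
\[
\zeta(h)=(\abs{P_{j+1}h}-\lambda)_++\abs{(P_{V_{j+1}}-P_{j+1})h}+(\abs h-\sqrt{n_{j+1}})_+ .
\]
The function $\zeta$ is $3$-Lipschitz, and its mean is at most $2$ plus the square root of the excess. Now insert~\eqref{Ldef}. Since $h'\perp V_{j+1}$ and $\mathcal L_j(V)\subset\mathcal L_j(V')$, we find
\begin{equation}\label{onestep}
h\cdot x-a\le\zeta(h)+\eta\sqrt{bN}+S,\qquad
S:=\sup_{\substack{(y,a')\in\mathcal L_j(V')\\ e\in\cE_j}}\Big(G_j^Th'\cdot\big(\Psi_j(y)+e\big)-\sigma a'\Big).
\end{equation}

Condition on $h$. Then $G_j^Th'=\tau\gamma$, where $0\le\tau\le1$ and $\gamma$ is a standard Gaussian vector in $H$. Because $h'\in V'_{j+1}$, Step~1 shows that $\gamma$ is independent of $\mathcal L_j(V')$. As a function of $\gamma$, the variable $S$ is $4$-Lipschitz. By~\eqref{SF} applied to $\tau\Psi_j$, its mean is at most $\sigma\Omega(\mathcal L_j(V'))+\eta\sqrt N$. Jensen's inequality in $h$, the bound~\eqref{onestep} and concentration in $\gamma$ now give
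\[
\E\, e^{t\,\Omega(\mathcal L_{j+1}(V))}\le e^{2t\eta\sqrt{bN}+8t^2}\;\E_h\Big[e^{t\zeta(h)}\,\E\big[e^{t\sigma\,\Omega(\mathcal L_j(V'))}\,\big|\,h\big]\Big].
\]
Given $h$, the family $V'$ is deterministic, so the induction hypothesis bounds the inner expectation. Concentration for $\zeta$ then proves~\eqref{width} for $j+1$.

\emph{Step 3: one block of the output.} From now on $V_j=U_j+\ran P_j$, which has excess at most $q$. Since $\delta_j\ge\eta\sqrt N$, the bound~\eqref{width} shows that $\Omega(\mathcal L_j(V))\le2\delta_j$ with overwhelming probability. Condition on the products $(I-P_{V_{i+1}})G_i$, and suppose that this inequality holds. Put
\[
\mathcal M=\big\{(\Psi_j(y)+e,\ \sigma a):(y,a)\in\mathcal L_j(V),\ e\in\cE_j\big\}\cup\{(0,0)\}.
\]
Without the pair $(0,0)$, this set has width at most $3\delta_j$ by~\eqref{SF}. The supremum that defines this width has variance at most $16$, so $\Omega(\mathcal M)\le3\delta_j+4$. The pairs $(w-w',a+a')$ with $(w,a),(w',a')\in\mathcal M$ therefore form a set of width at most $6\delta_j+8$.

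Let $Q$ be $P_{j+1}$ or $P_{U_{j+1}}$. The matrix $QG_j$ is independent of the conditioning. By Lemma~\ref{chevet} and concentration, with overwhelming probability
\begin{equation}\label{block}
\sqrt{n_{j+1}}\,\abs{QG_j(w-w')}\le\sqrt{\operatorname{rank}Q}\;\abs{w-w'}+a+a'+7\delta_j
\end{equation}
for all $(w,a),(w',a')\in\mathcal M$. We may assume that this holds for all $M$ block indices.

\emph{Step 4: summing over the blocks.} Write $P_j^{(k)}$ and $\mathcal L_j^{(k)}$ for the objects of Step~3 that belong to the $k$-th block. Every $y\in K_j$ has prices $a^{(1)},\dots,a^{(M)}$ with
\begin{equation}\label{prices}
(y,a^{(k)})\in\mathcal L_j^{(k)}\quad\text{for all }k,\qquad\Big(\sum_k(a^{(k)})^2\Big)^{1/2}\le\frac\lambda{1-\sigma}.
\end{equation}
This follows by induction on $j$. Given $x\in K_{j+1}$, use the same convex combination from~\eqref{Kdef} for every $k$ in~\eqref{Ldef}. Since $\sum_k\abs{P^{(k)}_{j+1}x}^2\le1$, the new vector of prices has norm at most $\lambda+\sigma\lambda/(1-\sigma)=\lambda/(1-\sigma)$.

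Let $w,w'\in W_j\cup\{0\}$. Apply~\eqref{block} with $Q=P_{j+1}^{(k)}$ and the prices supplied by~\eqref{prices}, and take the Euclidean norm over $k$. The ranks add up to $n_{j+1}\ge N/b$, so
\[
\abs{G_j(w-w')}\le\abs{w-w'}+\frac{2\sqrt2\,b}{(1-\sigma)\sqrt M}+7b\sqrt M\Big(\sigma^j+\frac{2\eta}{1-\sigma}\Big).
\]
Choose first $M$, and then $j_0$ and $\eta$, so that the last two terms add up to at most $\epsilon/2$ for $j\ge j_0$. These choices do not involve $q$, and they give the first bound in~\eqref{keybound}. Finally, \eqref{block} with $Q=P_{U_{j+1}}$, $(w',a')=(0,0)$ and any one block gives $\abs{P_{U_{j+1}}G_jw}\le4\sqrt{bq/N}+\epsilon/2$. This is the second bound.
\end{proof}

\paragraph{Trajectories:}
We first apply the proposition to the dynamics itself.

\begin{lemma}\label{late}
For every $\epsilon>0$ there is an integer $T$ such that, for every fixed $R_1\ge b$, the following holds with overwhelming probability. Let $x$ and $y$ be trajectories, each of either the map or the flow. If $\abs x\le R_1$ on $[t-T,t]$ and $\abs y\le R_1$ on $[t'-T,t']$, then for $0\le j\le D$
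\begin{align}
\abs{x_j(t)}&\le\sigma^j\abs{x(t)}+Db+\epsilon R_1,\label{late1}\\
\abs{x_j(t)-y_j(t')}&\le\sigma^j\abs{x(t)-y(t')}+\epsilon R_1.\label{late2}
\end{align}
\end{lemma}

\begin{proof}
By~\eqref{growth}, the states in all layers have norm at most $R_2:=L^DR_1$ during these time intervals. Apply Proposition~\ref{key} with accuracy $\epsilon/(DL^D)$ to
\[
\Psi_j(z)=\Phi_j(R_2z)/R_2,\qquad\cE_j=\{0\},\qquad U_j=\{0\}.
\]
The resulting $j_0$ and $\eta$ do not depend on $R_1$. Choose an integer $T_0\ge1$ with $2e^{-T_0}\le\eta$. For the map we have $x(t)=x_D(t-1)$, and for the flow
\[
x(t)=e^{-T_0}x(t-T_0)+\int_0^{T_0}e^{-u}x_D(t-u)\,du .
\]
In both cases $x(t)/R_2$ is within $\eta$ of the convex hull of the values of $x_D/R_2$ on $[t-T_0,t]$. By induction on $k$, it follows that $x_j(t)/R_2\in K_{kD+j}$ for $0\le j<D$ whenever $\abs x\le R_1$ on $[t-kT_0,t]$.

Take $T=j_0T_0$, so that~\eqref{keybound} applies in every layer. It gives
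\[
\abs{x_{j+1}(t)-y_{j+1}(t')}\le\abs{\Phi_j(x_j(t))-\Phi_j(y_j(t'))}+\epsilon R_1/D,
\]
and likewise $\abs{x_{j+1}(t)}\le\abs{\Phi_j(x_j(t))}+\epsilon R_1/D$. Since $\Phi_j$ is $\sigma$-Lipschitz and $\abs{\Phi_j(0)}\le b$, iterating over the layers proves the lemma.
\end{proof}

We can now prove Theorem~\ref{main}(i). Take $T$ from Lemma~\ref{late} with $\epsilon=(1-s)/3$. Choose $R_1\ge3Db/(1-s)$ so large that~\eqref{growth} keeps every trajectory with $\abs{x(0)}\le R$ strictly inside the ball of radius $R_1$ up to time $T$. This is possible because $L$ and $T$ do not depend on $R_1$. If the trajectory has stayed in that ball up to a time $t\ge T$, then~\eqref{late1} gives $\abs{f(x(t))}<R_1$. Hence neither the map nor the flow can leave the ball, and
\begin{equation}\label{bounded}
\abs{x(t)}\le R_1\qquad\text{for all }t\ge0 .
\end{equation}

Keep this $R_1$, and apply Lemma~\ref{late} again with a smaller $\epsilon$. For any $\epsilon'>0$, and all $t$ beyond a constant time, we get
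\[
\abs{f(x(t))-f(y(t))}\le s\abs{x(t)-y(t)}+\epsilon'.
\]
Iteration for the map, or Gr\"onwall's inequality for the flow, gives $\abs{x(t)-y(t)}\le C\varrho(t)+\epsilon'/(1-s)$. This is~\eqref{coarse}.

We record one more consequence. Let $o(t)=f^t(0)$ be the orbit of the origin under the map. For every $r>0$ there are integers $T_1,T_2$ such that, with overwhelming probability, all trajectories of either dynamics with $\abs{x(0)}\le R$ satisfy
\begin{equation}\label{localise}
\abs{x_j(t)-o_j(T_1)}\le r\qquad\text{for }t\ge T_2,\quad0\le j<D .
\end{equation}
Indeed, \eqref{late2} applied to $o(t)$ and $o(t+1)$ shows that $\abs{f(o(T_1))-o(T_1)}\le2\epsilon'/(1-s)$ for a large constant $T_1$. Using~\eqref{late2} once more, we get
\[
\abs{f(x(t))-o(T_1)}\le s\abs{x(t)-o(T_1)}+3\epsilon'/(1-s)
\]
beyond a constant time. Thus $\abs{x(t)-o(T_1)}\le4\epsilon'/(1-s)^2$ beyond a constant time $T_2$. For small $\epsilon'$, this and~\eqref{late2} give~\eqref{localise}.

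\paragraph{Tangent vectors:}
Now assume (B). Let $v(t)$ solve the linearised equation along a trajectory with $\abs{x(0)}\le R$. Since the ball is convex, \eqref{fine} follows once we show that $u(t):=v(t)/\varrho(t)$ satisfies $\abs{u(t)}\le C\abs{u(0)}$. Put
\[
\sigma'=\sigma\theta^{-1/D}<1,\qquad u_0=u,\qquad w_j=\theta^{-1/D}D\Phi_j(x_j)u_j,\qquad u_{j+1}=G_jw_j .
\]
Then $\abs{w_j}\le\sigma'\abs{u_j}$, and the linearised equations read
\begin{equation}\label{linear}
u(t+1)=u_D(t)\qquad\text{and}\qquad\dot u=\theta(-u+u_D).
\end{equation}

We choose the constants in the following order.
\begin{enumerate}
\item Take $L_1$ from Lemma~\ref{crude} for the radius $L^DR_1$, and put $\mu=\theta L_1^{-D}$. By~\eqref{bounded}, $\abs u\le\mu$ implies $\abs{u_j}\le1$ for $0\le j\le D$.
\item Choose $\epsilon\le1$ with $D\sqrt{10\epsilon}\le(1-s/\theta)\mu$.
\item Take $j_0$ and $\eta$ from Proposition~\ref{key} for $\sigma'$ and $\epsilon$.
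\item Choose $r$ with $\theta^{-1/D}\sqrt b\,\omega(r)\le\eta$.
\item Take $T_1,T_2$ from~\eqref{localise}, and put $q=T_1+1$ and $\bar o_j=o_j(T_1)$.
\end{enumerate}

Reveal the orbit of the origin, one layer at a time, until $\bar o_0,\dots,\bar o_{D-1}$ are known. Each step reveals some $G_j$ on one vector, which is determined by the earlier steps. Let $S_j\subset H$ be the span of the vectors on which $G_j$ has been revealed, and put $U_{j+1}=G_jS_j$. Both have dimension at most $q$.

Orthonormalise these vectors in the order in which they appear. By rotation invariance, the image of each new basis vector is a Gaussian vector with covariance $I/n_{j+1}$, independent of the past. Hence $\norm{G_jP_{S_j}}\le1+\epsilon$ with overwhelming probability. For the same reason we can write
\begin{equation}
G_j=G_jP_{S_j}+G_j'\,\Pi_j,\qquad\Pi_j:=I-P_{S_j},
\end{equation}
where $(G'_j)$ has the law of $(G_j)$ and is independent of everything revealed.

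Condition on what has been revealed, and apply Proposition~\ref{key} to the matrices $G_j'$, the subspaces $U_j$, and
\begin{align*}
\Psi_j(z)&=\theta^{-1/D}\,\Pi_jD\Phi_j(\bar o_j)z,\\
\cE_j&=\big\{\theta^{-1/D}\,\Pi_j\big(D\Phi_j(y)-D\Phi_j(\bar o_j)\big)z:\ \abs{y-\bar o_j}\le r,\ \abs z\le1\big\}.
\end{align*}
The map $\Psi_j$ is linear and $\sigma'$-Lipschitz, and $\cE_j$ is a compact subset of the ball of radius $2$. Projections do not increase width, so (B) gives $\Omega(\cE_j)\le\theta^{-1/D}\sqrt{n_{j+1}}\,\omega(r)\le\eta\sqrt N$. The hypotheses therefore hold.

Choose an integer $T_0\ge1$ with $2e^{-\theta T_0}\le\eta$, and put $T_3=T_2+j_0T_0$. Suppose that $t\ge T_3$ and that $\abs u\le\mu$ on $[0,t]$. By~\eqref{localise}, throughout $[T_2,t]$ we have
\[
\Pi_jw_j\in\Psi_j(u_j)+\cE_j\qquad\text{and}\qquad u_{j+1}\in G_j'\Pi_jw_j+U_{j+1}.
\]
By~\eqref{linear}, the value of $u$ at any time in $[T_2+T_0,t]$ is within $\eta$ of the convex hull of the values of $u_D$ over the preceding interval of length $T_0$. The induction in the proof of Lemma~\ref{late} then shows that $\Pi_jw_j(t)\in W_{j_0D+j}$ for $0\le j<D$. Using both bounds in~\eqref{keybound} and $\abs{w_j}\le1$, we obtain at time $t$
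\begin{align*}
\abs{u_{j+1}}^2&=\abs{G_jP_{S_j}w_j}^2+2\,G_jP_{S_j}w_j\cdot P_{U_{j+1}}G_j'\Pi_jw_j+\abs{G_j'\Pi_jw_j}^2\\
&\le(1+\epsilon)^2\abs{P_{S_j}w_j}^2+2(1+\epsilon)\epsilon+(\abs{\Pi_jw_j}+\epsilon)^2\\
&\le\abs{w_j}^2+10\epsilon .
\end{align*}
Thus $\abs{u_{j+1}}\le\sigma'\abs{u_j}+\sqrt{10\epsilon}$, and so $\abs{u_D(t)}\le(s/\theta)\mu+D\sqrt{10\epsilon}\le\mu$.

The equations~\eqref{linear} are linear, so every solution satisfies
\[
\abs{u_D(t)}\le\sup_{[0,t]}\abs u\qquad\text{for all }t\ge T_3 .
\]
For the map, this says that the running maximum of $\abs u$ is constant after time $T_3$. The same holds for the flow, because $u(t)$ is a convex combination of $u(T_3)$, with weight $e^{-\theta(t-T_3)}>0$, and of values of $u_D$ on $[T_3,t]$. Up to time $T_3$ the bound $\norm{DF_j}\le L_1$ gives $\abs u\le C\abs{u(0)}$. This proves~\eqref{fine}.

By~\eqref{bounded} with $R=1$, the orbit of the origin stays in a ball of constant radius. We may enlarge $R$ so that it exceeds this radius. Then~\eqref{fine} gives $\abs{o(t+1)-o(t)}\le C\theta^t$, so $o(t)$ converges to a fixed point $x_*$ with $\abs{x_*}\le R$. This point is a constant trajectory of both dynamics, and~\eqref{fine} with $y\equiv x_*$ completes part (ii).

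Under (C), the last statement of Lemma~\ref{crude} shows that $\abs{f(x)}\le\frac12\max(R,\abs x)$ for all $x\in\R^N$, provided $R$ is a large constant. Every trajectory of either dynamics therefore enters the ball of radius $R$, and part (iii) follows from part (ii). This completes the proof of Theorem~\ref{main}.

\paragraph{The two examples:}
Consider~\eqref{kernel}. Condition (C) is immediate. Since $\kappa_d''(0)$ is finite, each component is twice differentiable in mean square. Its first derivative in a unit direction has variance $\sigma_d^2/N_{d-1}$, which gives (A). Its second derivatives in unit directions have variance at most $3\kappa_d''(0)/N_{d-1}$. The gradient is therefore Lipschitz in mean square, and the sample paths can be taken to be $C^1$. On the set $\abs{y-x}\le r$, $\abs v\le1$, the process
\[
(y,v)\mapsto\big(\nabla f_1^{(d)}(y)-\nabla f_1^{(d)}(x)\big)\cdot v
\]
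has mean squared increments at most $C^2N^{-1}(\abs{y-y'}^2+r^2\abs{v-v'}^2)$. Comparison with $CN^{-1/2}(h\cdot(y-x)+r\,h'\cdot v)$ gives (B) with $\omega(r)=O(r)$.

Consider~\eqref{network}. The statements about (A) and (C) follow by computing variances. The gradient of $f_1^{(d)}$ has entries $g_dN_{d-1}^{-1/2}\xi_i\,\phi'(N_d^{1/2}x_i)$, where the $\xi_i$ are independent standard Gaussians. If $\abs{y-x}\le r$, then $N_d^{1/2}\abs{y_i-x_i}\le\sqrt r$ for all but at most $rN_d$ indices. These indices contribute little to the change of the gradient, by the uniform continuity of $\phi'$. For the exceptional ones we use that $\phi'$ is bounded. The sum of $\xi_i^2$ over any $rN_d$ indices is at most $(rN_d\sum_i\xi_i^4)^{1/2}$, which has mean at most $\sqrt{3r}\,N_d$. This gives (B).

\begin{thebibliography}{99}

\bibitem{AT2007} R.~J.~Adler and J.~E.~Taylor, \emph{Random Fields and Geometry}, Springer, 2007.

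\bibitem{AW2009} J.-M.~Aza\"is and M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.

\bibitem{BFK2021} G.~Ben Arous, Y.~V.~Fyodorov and B.~A.~Khoruzhenko, Counting equilibria of large complex systems by instability index, \emph{Proc. Natl. Acad. Sci. USA} \textbf{118} (2021) e2023719118.

\bibitem{BSSSS2026} L.~Berlyand, R.~Sarapin, Y.~Shmalo, V.~Slavin and S.~Sodin, Randomly initialized autoencoders: fixed points and edge-of-chaos, arXiv:2608.14638.

\bibitem{Bolthausen2014} E.~Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Commun. Math. Phys.} \textbf{325} (2014) 333.

\bibitem{BCG2022} C.~Bordenave, D.~Chafa\"i and D.~Garc\'ia-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, \emph{Probab. Theory Relat. Fields} \textbf{182} (2022) 1163.

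\bibitem{BLM2013} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Celentano2024} M.~Celentano, Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy, \emph{Ann. Probab.} \textbf{52} (2024) 923.

\bibitem{CEGHM1997} A.~Cima, A.~van den Essen, A.~Gasull, E.~Hubbers and F.~Ma\~nosas, A polynomial counterexample to the Markus--Yamabe conjecture, \emph{Adv. Math.} \textbf{131} (1997) 453.

\bibitem{FPRU2025} S.~J.~Fournier, A.~Pacco, V.~Ros and P.~Urbani, Non-reciprocal interactions and high-dimensional chaos: comparing dynamics and statistics of equilibria in a solvable class of models, arXiv:2503.20908.

\bibitem{FK2016} Y.~V.~Fyodorov and B.~A.~Khoruzhenko, Nonlinear analogue of the May--Wigner instability transition, \emph{Proc. Natl. Acad. Sci. USA} \textbf{113} (2016) 6827.

\bibitem{Gordon1985} Y.~Gordon, Some inequalities for Gaussian processes and applications, \emph{Israel J. Math.} \textbf{50} (1985) 265.

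\bibitem{GT2010} F.~G\"otze and A.~Tikhomirov, On the asymptotic spectrum of products of independent random matrices, arXiv:1012.2710.

\bibitem{IF2018} J.~R.~Ipsen and P.~J.~Forrester, Kac--Rice fixed point analysis for single- and multi-layered complex systems, \emph{J. Phys. A} \textbf{51} (2018) 474003, arXiv:1807.05790.

\bibitem{May1972} R.~M.~May, Will a large complex system be stable?, \emph{Nature} \textbf{238} (1972) 413.

\bibitem{MPV1987} M.~M\'ezard, G.~Parisi and M.~A.~Virasoro, \emph{Spin Glass Theory and Beyond}, World Scientific, 1987.

\bibitem{OS2011} S.~O'Rourke and A.~Soshnikov, Products of independent non-Hermitian random matrices, \emph{Electron. J. Probab.} \textbf{16} (2011) 2219.

\bibitem{SCS1988} H.~Sompolinsky, A.~Crisanti and H.-J.~Sommers, Chaos in random neural networks, \emph{Phys. Rev. Lett.} \textbf{61} (1988) 259.

\bibitem{WT2013} G.~Wainrib and J.~Touboul, Topological and dynamical complexity of random neural networks, \emph{Phys. Rev. Lett.} \textbf{110} (2013) 118101.

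\bibitem{ZMW2012} B.~Zhang, D.~J.~Miller and Y.~Wang, Nonlinear system modeling with random matrices: echo state networks revisited, \emph{IEEE Trans. Neural Netw. Learn. Syst.} \textbf{23} (2012) 175.

\end{thebibliography}

\end{document}
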